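# Deterring Fraud in Write-Once Voting Machines: Equilibrium and Commitment

Claude

*Autonomous unpublished manuscript*

***Abstract*— Vora and Kulkarni modelled fraud in an electronic voting machine as a game in which an *adversary* may rewrite the stored votes. Deterrence then costs the *detector* a false-alarm probability of $p(1-p)$, where $p$ is the adversary's prior probability of winning. We ask what happens in their game if the memory is *write-once*: the adversary can still change every vote, but must record each one before seeing the next. The detector knows the vote distribution and reads the record in order. For every nontrivial winning set and every vote distribution of full support, we find the adversary's best equilibrium payoff exactly. The deterrence threshold becomes $\rho(1-p)$, where $\rho$ is the *thickness* of the winning set. For plurality with $n$ i.i.d. votes and vote probabilities bounded away from zero, $\rho$ has order $p(\delta+n^{-1/2})$. Here $\delta$ is the gap between the vote probabilities of the adversary's candidate and its strongest rival. In a dead heat the threshold therefore falls from a constant to order $n^{-1/2}$. If the adversary can *commit* to its strategy, the threshold is at least $\max_{\lambda\ge1}(1-p-(1-p)^\lambda)/\lambda$, and for the same plurality elections this bound is asymptotically exact.**

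## I. Introduction

An Electronic Voting Machine (EVM) may keep its votes in a memory that can be appended to but never overwritten. Such a memory does not stop corrupt software from recording a false vote. It only forces the software to decide at once, without knowing the votes still to come. Does this make fraud any easier to deter? If so, by how much, and what should an investigator look for in the record?

We take up these questions in the EVM manipulation game of Vora and Kulkarni [1]. An adversary turns the true votes $X$ into a record $Y$, and a detector who sees only $Y$ may annul the election. A false-alarm occurs when the record is intact and the election is annulled. The detector must keep the probability of this joint event below a bound $\gamma$. The *deterrence threshold* is the least $\gamma$ at which the adversary wins no more often than its prior probability $p$. It is shown in [1] to equal $p(1-p)$.

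At first sight a write-once memory changes nothing, since the adversary can ignore the voters and write any winning string. However, the detector is restrained only by the risk of annulling a clean election. The adversary must therefore leave some records intact and hide its forgeries among them. In [1] it waits for the result, and replaces a losing string by a typical winning one. With a write-once memory, an adversary that waits until its candidate is in trouble cannot erase that trouble from the record.

We have three results. First, for any winning set with $0<p<1$ and any vote distribution of full support, the adversary's largest equilibrium payoff is $\max\{1-\gamma/\rho,0\}$. The thickness $\rho\le p$ is given by a backward recursion, and the deterrence threshold is $\rho(1-p)$.

Second, we consider plurality with i.i.d. votes and vote probabilities bounded away from zero. Up to constants, the write-once memory multiplies the threshold by $\delta+n^{-1/2}$, where $\delta$ is the gap in vote probability to the strongest rival. It thus helps most in close elections, which are the costliest ones in [1].

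Third, we let the adversary commit to its strategy. The threshold is then at least an explicit function of $p$, whatever the voting rule. A test based on the size of the winner's comeback shows that this bound is tight when single votes have little effect on the winning probability. For two equally popular candidates, the threshold tends to $1/4$ in [1]. With a write-once memory it tends to about $0.129$ under commitment, and it is $\Theta(n^{-1/2})$ in equilibrium.

The closest work is [1], which builds on the adversarial testing games of Barni and Tondi [2] and of Yasodharan and Loiseau [3]. Online interference with a sequence of votes or bits is studied by Lichtenstein, Linial and Saks [4] and by Hemaspaandra, Hemaspaandra and Rothe [5], in models without a detector. We use the optimal causal coupling of Beiglböck and Zona [6], where both marginals are given. In our problem the law of the record is itself a strategic choice. We also use the processes of Azéma and Yor [7]. We know of no earlier study of the game of [1] with a causal adversary.

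Section II sets up the game and Section III solves it. Section IV treats large plurality elections, Section V treats commitment, and Section VI concludes.

## II. Problem Formulation

### A. Notation

The set of candidates is $\mathcal C=\{0,\dots,q-1\}$ with $q\ge2$. The votes $X\in\mathcal C^n$ have a law $P$ of full support. A *prefix* is a string $w$ of length $|w|\in\{0,\dots,n\}$, and $\emptyset$ is the empty prefix. Every string counts as a prefix of itself. If $|w|<n$, the strings $wa$ with $a\in\mathcal C$ are the *children* of $w$. We write $P(w)$ for the probability that $X$ begins with $w$, and $P(\cdot|w)$ for conditioning on this event. Also $x_+=\max\{x,0\}$, and $\|\cdot\|$ is the $\ell_1$ norm.

A function $G$ on prefixes is a martingale if $G(w)=\sum_aP(a|w)G(wa)$ whenever $|w|<n$. It is a submartingale if this holds with $\le$. We extend any function $h$ on $\mathcal C^n$ to the martingale $h(w)=\mathbb E[h(X)\mid w]$.

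The winning set is $\mathcal W\subset\mathcal C^n$, with $p=P(\mathcal W)\in(0,1)$. We call $M(w)=P(\mathcal W|w)$ the *live winning probability*.

### B. The game with a write-once memory

A strategy of the adversary is a *causal* kernel
$$Q_{Y|X}(y|x)=\prod_{t=1}^nQ_t(y_t\mid x_{1:t},y_{1:t-1}).$$
Equivalently, for each $t$ the law of $Y_{1:t}$ given $X=x$ depends only on $x_{1:t}$. These kernels form a polytope. Under any of them, the remaining votes have law $P(\cdot|X_{1:t})$ given $(X_{1:t},Y_{1:t})$. The number of changed votes is unlimited.

A strategy of the detector is a function $f:\mathcal C^n\to[0,1]$, where $f(y)$ is the probability of accepting the record $y$. Let $\mu$ be the law of $Y$, and split it into the intact and forged parts
$$u(y)=\mathbb P(X=Y=y),\qquad v(y)=\mu(y)-u(y).$$
The probabilities of false-alarm, missed-detection and winning are those of [1]:
$$P_F=\sum_yu(y)(1-f(y)),\qquad P_M=\sum_yv(y)f(y),\qquad P_W=\sum_{y\in\mathcal W}\mu(y)f(y).$$

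*Definition 2.1:* Let $\gamma\in(0,1]$. A pair $(Q_{Y|X},f)$ is a Nash equilibrium if $Q_{Y|X}$ maximizes $P_W$ against $f$ among causal kernels, and $f$ minimizes $P_M$ against $Q_{Y|X}$ subject to $P_F\le\gamma$.

Independence of the votes is assumed only in Section IV and Corollary 5.3. The other results also cover votes written in equal batches, by treating a batch as one symbol. A single batch, that is $n=1$, gives the game of [1].

## III. Nash Equilibrium of the Game

As in [1], the game has degenerate equilibria. For instance, the adversary may always forge and the detector always annul. We therefore look for the equilibrium that is best for the adversary. It is governed by the following quantity.

*Definition 3.1:* A nonempty set $\mathcal K\subseteq\mathcal C^n$ is *$r$-thick* if $P(\mathcal K|w)\ge r$ for every prefix $w$ of every string in $\mathcal K$. The *thickness* $\rho$ of $\mathcal W$ is the largest $r$ for which $\mathcal W$ contains an $r$-thick set.

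Clearly $0<\rho\le p$, and $\rho=p$ when $n=1$.

*Theorem 3.1:* For every $\gamma\in(0,1]$ a Nash equilibrium exists, and the largest value of $P_W$ over all equilibria is $(1-\gamma/\rho)_+$. In every equilibrium with $P_W>0$, the record lies in $\mathcal W$ almost surely and is independent of the event $\{Y=X\}$.

We need two lemmas. For $h\ge0$ on $\mathcal C^n$, define
$$\Phi h(y)=\min_{0\le t\le n}h(y_{1:t}).$$
The first lemma is due to Beiglböck and Zona [6, Proposition 3.1, Lemma 3.2 and their proofs]. We include a proof of the pointwise form that we use.

*Lemma 3.2:* Let $\mu$ be a law on $\mathcal C^n$ and $h=\mu/P$. Every causal kernel with output law $\mu$ satisfies $u(y)\le P(y)\Phi h(y)$ for all $y$. Some such kernel attains equality for all $y$.

*Proof:* Let $w=y_{1:t}$. By causality,
$$u(y)\le\mathbb P(X_{1:t}=Y_{1:t}=w)\,P(y|w)\le P(w)h(w)P(y|w)=P(y)h(w).$$

For equality, let $m(w)$ be the minimum of $h$ over the prefixes of $w$, and let $d(w)=P(w)(h(w)-m(w))$. Suppose $w$ has been recorded and the vote $a$ arrives. If nothing has been changed so far, keep $a$ with probability $m(wa)/m(w)$. In all remaining cases, record $b$ with probability proportional to $d(wb)$.

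Assume inductively that $w$ is recorded with probability $P(w)h(w)$, and is recorded intact with probability $P(w)m(w)$. The first rule puts mass $P(wa)m(wa)$ on $wa$. The mass left over is $\sum_bd(wb)$, so the second rule adds $d(wa)$, for a total of $P(wa)h(wa)$. If $m(wa)<m(w)$, then $d(wa)=0$. Hence a vote that the first rule fails to keep is really changed, and the induction is complete. ∎

*Lemma 3.3:* Let $r\in(0,1]$. Put $R=\mathbf 1_{\mathcal W}$ on $\mathcal C^n$. For $|w|<n$, let $R(w)=\sum_aP(a|w)R(wa)$ if this sum is at least $r$, and $R(w)=0$ otherwise. The following are equivalent:

1) $r\le\rho$;
2) some nonzero $h\ge0$ supported in $\mathcal W$ satisfies $\Phi h\ge rh$;
3) $R(\emptyset)>0$.

Further, some $h\ge0$ supported in $\mathcal W$ satisfies $h(\emptyset)=1$ and $\Phi h=\rho h$.

*Proof:* The indicator of an $r$-thick set shows that 1) implies 2).

Assume 2), and let $\bar h(w)$ be the maximum of $h$ over the strings in $\mathcal C^n$ that extend $w$. Then $h(w)\ge r\bar h(w)$. We show by backward induction that $h(w)\le R(w)\bar h(w)$, which is clear when $|w|=n$. The claim for the children gives
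$$r\bar h(w)\le h(w)\le\bar h(w)\sum_aP(a|w)R(wa).$$
So either $\bar h(w)=0$, or the sum is at least $r$ and equals $R(w)$. The claim follows in both cases. At $w=\emptyset$ it gives 3).

Assume 3), and let $\mathcal K\subseteq\mathcal W$ consist of the strings on all of whose prefixes $R$ is positive. By backward induction, $P(\mathcal K|w)=R(w)\ge r$ whenever $R$ is positive on all prefixes of $w$. This gives 1).

The last statement follows from a standard argument of nonlinear Perron–Frobenius theory [8]. The map $\Phi$ is continuous, concave, monotone and positively homogeneous, and $\Phi h\le h$. Hence
$$\{h\ge0:\ \operatorname{supp}h\subseteq\mathcal W,\ h(\emptyset)=1,\ \Phi h\ge\rho h\}$$
is nonempty, compact and convex, and $h\mapsto\Phi h/\mathbb E[\Phi h(X)]$ maps it continuously into itself. Brouwer's theorem gives an $h$ in this set with $\Phi h=rh$ for some $r\ge\rho$. Since 2) implies 1), $r=\rho$. ∎

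We now prove Theorem 3.1.

*Proof:* Take $h$ from the last statement of Lemma 3.3. Lemma 3.2 gives a causal kernel with $\mu=Ph$ and $u=\rho\mu$. Let $f$ be the constant $(1-\gamma/\rho)_+$. Since $Y\in\mathcal W$ almost surely, the kernel is a best response and $P_W=(1-\gamma/\rho)_+$. Against this kernel every detector has $P_F\le\rho$ and $P_M=(1-\rho)(1-P_F/\rho)$. Our $f$ has $P_F=\min\{\gamma,\rho\}$, so it is a best response too.

Conversely, consider an equilibrium with $P_W=c>0$. Writing a fixed string is a causal strategy, so $c=\max_{\mathcal W}f$. It follows that $Y\in\mathcal W$ and $f(Y)=c$ almost surely. In particular, $P_M\ge c(1-p)>0$.

If $P_F<\gamma$, the detector gains by scaling $f$ down slightly. Hence $P_F=(1-c)r=\gamma$, where $r=\mathbb P(Y=X)$. Thus $0<c<1$ and $r>0$.

Suppose that $v(y)u(y')>v(y')u(y)$ for some $y,y'\in\operatorname{supp}\mu$. For small $\eta>0$, lower $f(y)$ by $\eta u(y')$ and raise $f(y')$ by $\eta u(y)$. This preserves $P_F$ and lowers $P_M$, a contradiction. So $u$ and $v$ are proportional, which means that $u=r\mu$. This is the claimed independence.

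Lemma 3.2 now gives $\Phi h\ge rh$ for $h=\mu/P$. By Lemma 3.3, $r\le\rho$, and so $c=1-\gamma/r\le1-\gamma/\rho$. ∎

### A. The deterrence threshold

*Definition 3.2:* The deterrence threshold $\gamma_D$ is the least number such that $P_W\le p$ in every equilibrium whenever $\gamma\ge\gamma_D$.

*Corollary 3.4:* $\gamma_D=\rho(1-p)$.

*Proof:* Solve $1-\gamma/\rho\le p$ for $\gamma$. ∎

For $n=1$ we recover the threshold $p(1-p)$ of [1]. The write-once memory multiplies it by exactly $\rho/p$.

## IV. Asymptotics

Let the votes be i.i.d. with law $P_{\mathsf X}$, where $P_{\mathsf X}(i)\ge\epsilon>0$ for all $i$. Let $N_i(w)$ be the number of votes for $i$ in $w$, and let $\Delta=N_0-\max_{i\ne0}N_i$. As in [1], the winning set is $\mathcal W=\{y:\Delta(y)\ge0\}$. Let $j$ maximize $P_{\mathsf X}(i)$ over $i\ne0$, and put
$$\pi=P_{\mathsf X}(0),\qquad\delta=|\pi-P_{\mathsf X}(j)|,\qquad\sigma=\delta+n^{-1/2}.$$
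Below, $c$ and $C$ are positive constants that depend only on $\epsilon$ and may change from line to line. Note that $q\le1/\epsilon$.

*Theorem 4.1:* For all $n$ and all such $P_{\mathsf X}$, we have $c\,p\sigma\le\rho\le C\,p\sigma$. Consequently,
$$c\,(\delta+n^{-1/2})\le\frac{\gamma_D}{p(1-p)}\le C\,(\delta+n^{-1/2}).$$

The recursion in Lemma 3.3 is a diffusion with a cutoff, similar to the fronts studied by Brunet and Derrida [9]. We control it by comparison with martingales. For $|w|<n$, write $G^+(w)=\sum_aP(a|w)\,(G(wa))_+$.

*Lemma 4.2:* Let $\omega\ge0$.

1) Let $G$ be a martingale with $G\ge1$ on $\mathcal W$ and $G(\emptyset)\le0$. If $G^+(w)\le\omega$ whenever $G$ is negative at some child of $w$, then $\rho\le\omega$.
2) Let $G$ be a submartingale with $G\le\mathbf 1_{\mathcal W}$ on $\mathcal C^n$ and $G(\emptyset)>0$. If $G^+(w)\ge\omega$ whenever $|w|<n$ and $G(w)>0$, then $\rho\ge\omega$.

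*Proof:* 1) Suppose that $\mathcal K\subseteq\mathcal W$ is $r$-thick with $r>\omega$. We show by backward induction that $P(\mathcal K|w)\le(G(w))_+$, which is clear when $|w|=n$. The claim for the children gives $P(\mathcal K|w)\le G^+(w)$. If $G$ is nonnegative at every child, then $G^+(w)=G(w)$. Otherwise $P(\mathcal K|w)\le\omega<r$, and thickness forces $P(\mathcal K|w)=0$. At $w=\emptyset$ we get $P(\mathcal K)=0$, a contradiction.

2) Call $w$ *alive* if $G$ is positive on all its prefixes. The alive strings of length $n$ form a set $\mathcal K\subseteq\mathcal W$. By backward induction, every alive $w$ with $|w|<n$ satisfies $P(\mathcal K|w)\ge G^+(w)\ge G(w)$. Thus $\mathcal K$ is nonempty and $\omega$-thick. ∎

The next lemma is a change-of-measure estimate of the usual kind. Let $e_0$ be the point mass at candidate $0$.

*Lemma 4.3:* Let $s=n-|w|\ge1$ and $M(w)>0$. Let $\nu$ be a law on $\mathcal C$ with $N_0(w)+s\nu(0)\ge N_i(w)+s\nu(i)$ for all $i$. Then $M(w)\ge c\exp(-Cs\|\nu-P_{\mathsf X}\|^2)$.

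*Proof:* Put $\eta=\|\nu-P_{\mathsf X}\|$ and $\zeta=4\sqrt q/(\epsilon\sqrt s)$. The all-zero continuation of $w$ wins, so $M(w)\ge\epsilon^s$. This suffices if $\eta\ge\epsilon/2$ or $\zeta>1$.

Otherwise $\nu(0)\le1-\epsilon/2$. Draw the remaining votes from $\nu'=(1-\zeta)\nu+\zeta e_0$. The final lead of $0$ over each rival has mean at least $s\zeta\epsilon/2=2\sqrt{qs}$ and variance at most $s$. By Chebyshev's inequality, $0$ wins with probability at least $1/2$. The data processing inequality and the bound $D\le\chi^2$ give
$$\tfrac12\ln\frac1{M(w)}-\ln2\le sD(\nu'\|P_{\mathsf X})\le\frac{s(\eta+2\zeta)^2}{\epsilon}\le Cs\eta^2+C.\qquad∎$$

Take $w=\emptyset$ and $\nu=(1-\delta)P_{\mathsf X}+\delta e_0$, or $\nu=P_{\mathsf X}$ if $\pi\ge P_{\mathsf X}(j)$. Together with Hoeffding's inequality, this gives
$$p\ge ce^{-Cn\delta^2};\qquad p\ge c\ \text{ if }\pi\ge P_{\mathsf X}(j);\qquad p\le e^{-n\delta^2/2}\ \text{ if }\pi<P_{\mathsf X}(j).\tag{1}$$

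We now prove Theorem 4.1.

*Proof:* Let $B\ge1$ be a large constant depending only on $\epsilon$. Call the election *close* if $\delta\sqrt n\le B$. Otherwise $\sigma\le2\delta$, and we call $0$ the *favourite* if $\pi>P_{\mathsf X}(j)$ and the *underdog* if $\pi<P_{\mathsf X}(j)$. The choice of $B$ is made in Steps 2–4, whose constants do not depend on it.

*Step 1: upper bound for a close election or a favourite.* Let $\theta=\sigma/\epsilon$, and let $\psi$ be the mean of $e^{-\theta(N_0-N_j)}$ for a single vote. Then
$$\psi=1+P_{\mathsf X}(j)(e^\theta+e^{-\theta}-2)+(\pi-P_{\mathsf X}(j))(e^{-\theta}-1)\ge1+\epsilon\theta^2-\delta\theta\ge1+\tfrac1n,$$
so $\psi^n\ge2$. The martingale
$$G(w)=2\big(1-\psi^{-|w|}e^{-\theta(N_0(w)-N_j(w))}\big)$$
vanishes at $\emptyset$ and is at least $1$ on $\mathcal W$. If it is negative at one child of $w$, it is at most $2(1-e^{-2\theta})\le4\theta$ at every child. Lemma 4.2 gives
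$$\rho\le4\sigma/\epsilon.\tag{2}$$
This suffices, since $p\ge c$ in both cases by (1).

*Step 2: upper bound for an underdog.* Since $\rho\le p$, we may assume that $\delta$ is below a small constant. We claim that for some constant $C_0$,
$$P(\Delta\ge-k)\le C_0\,p\,e^{C_0\delta k}\qquad(k=0,1,\dots).\tag{3}$$
This is trivial for $k=0$, and it follows from (1) for $k>n\delta$. So let $1\le k\le n\delta$.

By (1), Hoeffding's inequality and $n\delta^2\ge1$, there is a constant $C_1$ with $P(N_0>n\pi+C_1n\delta)\le p/2$. Hence the set
$$\mathcal A=\{\Delta\ge-k,\ N_0\le n\pi+C_1n\delta\}$$
has probability at least $P(\Delta\ge-k)/2$. As $\delta$ is small, every string in $\mathcal A$ has at least $\epsilon n/2$ nonzero votes, and $\zeta=32k/(\epsilon n)$ is at most $1$.

Turn each nonzero vote into $0$ independently with probability $\zeta$. For a string in $\mathcal A$, the number of changes is binomial with mean between $16k$ and $32k/\epsilon$. By the inequalities of Chebyshev and Markov, it lies in $[k,128k/\epsilon]$ with probability at least $1/2$. Each change raises $\Delta$ by at least $1$. So the new string then lies in
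$$\mathcal W'=\mathcal W\cap\{N_0\le n\pi+(C_1+128/\epsilon)n\delta\}.$$
Applied to $X$, this procedure gives i.i.d. votes with law $(1-\zeta)P_{\mathsf X}+\zeta e_0$. Their joint law $P'$ thus satisfies $P'(\mathcal W')\ge P(\Delta\ge-k)/4$. On $\mathcal W'$,
$$\frac{P'}{P}=\Big(1+\zeta\frac{1-\pi}{\pi}\Big)^{N_0}(1-\zeta)^{n-N_0}\le e^{\zeta(N_0-n\pi)/\pi}\le e^{C\delta k}.$$
Since $P(\mathcal W')\le p$, this proves (3).

Now let $\kappa=2C_0\delta$, and define on $\mathcal C^n$
$$\Gamma=\min\{1,e^{\kappa\Delta}\}=\sum_{k\ge0}(1-e^{-\kappa})e^{-\kappa k}\,\mathbf 1\{\Delta\ge-k\}.$$
By (3), $\Gamma(\emptyset)\le2C_0p$. By (1), this is at most $1/2$ when $B$ is large. So the martingale $G(w)=2(\Gamma(w)-\Gamma(\emptyset))$ is at least $1$ on $\mathcal W$.

Replacing one vote changes $\Delta$ by at most $2$, so $\Gamma(wa)\le e^{2\kappa}\Gamma(wb)$ for all $a,b$. If $G$ is negative at one child of $w$, it is therefore at most $2\Gamma(\emptyset)(e^{2\kappa}-1)\le Cp\delta$ at every child. Lemma 4.2 gives $\rho\le Cp\delta$.

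*Step 3: lower bound for a favourite.* Let
$$G(w)=1-\sum_{i\ne0}\exp\Big(-\delta\big(N_0(w)-N_i(w)\big)-\tfrac12\delta^2(n-|w|)\Big).$$
The increments of $N_0-N_i$ lie in $[-1,1]$ and have mean at least $\delta$. By Hoeffding's lemma, $G$ is a submartingale. Also $G\le\mathbf 1_{\mathcal W}$ on $\mathcal C^n$, and $G(\emptyset)\ge1-qe^{-B^2/2}>0$ when $B$ is large.

A vote for $0$ multiplies every term of the sum by at most $e^{-\delta/2}$. Hence $G(w)>0$ implies $G^+(w)\ge\epsilon(1-e^{-\delta/2})$. Lemma 4.2 gives $\rho\ge c\delta\ge cp\sigma$.

For the two remaining cases, take $G=M-\alpha$ with $\alpha=\frac12\min\{p,\frac12\}\ge p/4$. If $M(w)>2\alpha$, then $G^+(w)\ge\alpha\ge p\sigma/8$. By Lemma 4.2, it remains to show that $G^+(w)\ge cp\sigma$ when $\alpha<M(w)\le2\alpha$. Fix such a $w$ and let $s=n-|w|$. We use
$$G^+(w)\ge\sum_aP_{\mathsf X}(a)\big(M(wa)-M(w)\big)_+.\tag{4}$$

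*Step 4: lower bound for an underdog.* Let $\nu(a)=P_{\mathsf X}(a)M(wa)/M(w)$. The right side of (4) equals $\frac12M(w)\|\nu-P_{\mathsf X}\|$. Given $w$ and $X\in\mathcal W$, each remaining vote has law $\nu$, by symmetry. Taking conditional expectations in $N_0(X)\ge N_i(X)$ shows that Lemma 4.3 applies to $\nu$. Therefore
$$c\exp(-Cn\|\nu-P_{\mathsf X}\|^2)\le M(w)\le p\le e^{-n\delta^2/2}.$$
When $B$ is large this gives $\|\nu-P_{\mathsf X}\|\ge c\delta$, and so $G^+(w)\ge cp\delta$.

*Step 5: lower bound for a close election.* Here $\alpha\ge c$ by (1), and $M(w)\le1/2$. Let $\xi_1,\dots,\xi_s$ be i.i.d. votes conditioned to be nonzero. For $0\le k\le s$, let $\Delta_k$ be the value of $\Delta$ after appending $k$ zeros and $\xi_1,\dots,\xi_{s-k}$ to $w$. Then
$$\Delta_{k+1}\ge\Delta_k+1,\qquad\text{and given }w,\ \Delta(X)\text{ has the law of }\Delta_{S_s},\tag{5}$$
where $S_s$ is binomial with parameters $(s,\pi)$ and is independent of the $\xi_i$.

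Let $H=\min\{k:\Delta_k\ge0\}$, which exists because $M(w)>0$. Then
$$M(w)=\mathbb P(S_s\ge H),\qquad M(w0)-M(w)=(1-\pi)\,\mathbb P(S_{s-1}=H-1).$$
Changing one $\xi_i$ changes each $\Delta_k$, and hence $H$, by at most $1$. The Efron–Stein inequality gives $\operatorname{Var}H\le s$.

Both $\{S_s\ge H\}$ and its complement have probability at least $\alpha$. By Chebyshev's inequality, $|\mathbb EH-s\pi|\le\sqrt{2s/\alpha}$. Hence $|H-s\pi|\le C\sqrt s$ with probability at least $1/2$. The de Moivre–Laplace local limit theorem, which is uniform for $\pi\in[\epsilon,1-\epsilon]$, now gives
$$\mathbb P(S_{s-1}=H-1)\ge c/\sqrt s$$
once $s$ exceeds a constant. For smaller $s$, note that $M(w)<1$ makes $H\ge1$ possible, so this probability is at least $\epsilon^{2s}\ge c$. The term $a=0$ of (4) yields $G^+(w)\ge c/\sqrt n\ge cp\sigma$. ∎

Consider a fixed $P_{\mathsf X}$. If $\delta>0$, then $\rho$ and $p$ have the same order. In particular, the critical exponential rate of decay of $\gamma$ found for an underdog in [1, Theorem 4.2] is unchanged.

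If $\delta=0$, the two games behave in opposite ways. Let $\gamma_n\to0$ with $\gamma_n\sqrt n\to\infty$. In the equilibrium of [1], the adversary wins with probability $1-\gamma_n/p\to1$. With a write-once memory, (2) and Theorem 3.1 show that for large $n$ it wins with probability *zero* in every equilibrium.

## V. Adversary with Commitment

In an equilibrium with $P_W>0$, the adversary never writes a winning record that is accepted less often than another. It could gain by promising to leave such records intact, since annulling them uses up the detector's false-alarm allowance. We now let it announce its strategy and keep to it.

*Definition 5.1:* For $\gamma>0$, the committed value is
$$V(\gamma)=\sup_{Q_{Y|X}\text{ causal}}\ \min_{f:\,P_F\le\gamma}P_W.$$
The committed deterrence threshold is $\gamma_C=\inf\{\gamma>0:V(\gamma)\le p\}$.

The kernel constructed for Theorem 3.1 has $P_W=1-P_F/\rho$ against every detector, so $\gamma_C\ge\gamma_D$. Let $M_t=M(X_{1:t})$ and define
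$$J=\mathbb E\max_{1\le t\le n}(M_{t-1}-M_t)_+,$$
$$V_p(\gamma)=\max_{\lambda\ge1}\big(1-(1-p)^\lambda-\lambda\gamma\big)_+,\qquad g(p)=\max_{\lambda\ge1}\frac{1-p-(1-p)^\lambda}{\lambda}.$$
With $\beta=-\ln(1-p)$, calculus gives $V_p(\gamma)=1-\frac\gamma\beta\big(1+\ln\frac\beta\gamma\big)$ for $\gamma\le\beta(1-p)$, and $V_p(\gamma)=(p-\gamma)_+$ otherwise.

*Theorem 5.1:* For every $P$ and $\mathcal W$ as in Section II, we have $V(\gamma)\ge V_p(\gamma)$. If $\gamma>J$, then also $V(\gamma)\le V_p(\gamma-J)$. Further,
$$g(p)\le\gamma_C\le\min\{g(p)+J,\ p(1-p)\}.$$

For $n=1$ this gives $\gamma_C=\gamma_D=p(1-p)$, so commitment does not raise the threshold in the game of [1]. To prove the theorem, we put a price $\lambda\ge0$ on false-alarms. By the minimax theorem,
$$U(\lambda):=\max_{Q_{Y|X}}\min_f\,(P_W+\lambda P_F)=\min_f\max_{Q_{Y|X}}\,(P_W+\lambda P_F),$$
where the maxima are over causal kernels and $f$ is unconstrained.

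*Theorem 5.2:* For all $\lambda\ge1$,
$$1-(1-p)^\lambda\le U(\lambda)\le1-(1-p)^\lambda+\lambda J.$$
The upper bound is guaranteed by the detector that accepts every record outside $\mathcal W$, and accepts $y\in\mathcal W$ with probability
$$f(y)=1-\Big(1-\min_{0\le t\le n}M(y_{1:t})\Big)^\lambda.\tag{6}$$

*Proof:* The function $\varphi(z)=1-(1-z)^\lambda$ is a concave, increasing, $\lambda$-Lipschitz bijection of $[0,1]$. Let $T_z(x)=\varphi(z)+\varphi'(z)(x-z)$ be its tangent at $z$. Then
$$T_z(1)=\varphi(z)+\lambda(1-\varphi(z)),\qquad T_0(0)=0.\tag{7}$$
Define
$$\Pi=\mathbf 1_{\mathcal W}(Y)\big[f(Y)+\lambda(1-f(Y))\mathbf 1\{Y=X\}\big].$$
We have $P_W+\lambda P_F\ge\mathbb E\Pi$, with equality if $f=1$ outside $\mathcal W$.

*Lower bound.* Fix any $f$. Let $F(w)$ be the maximum of $f$ over the winning strings that extend $w$, or $0$ if there are none. Put $z(w)=\varphi^{-1}(F(w))$. Let $\Psi(w)$ be the largest conditional mean of $\Pi$ that the adversary can achieve after recording $w$ intact.

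On seeing the next vote, the adversary may keep it. It may instead complete the record to a string attaining $F(w)$, whatever the later votes are. Hence
$$\Psi(w)\ge\sum_aP(a|w)\max\{\Psi(wa),F(w)\}.\tag{8}$$

We show by backward induction that $\Psi(w)\ge T_{z(w)}(M(w))$. For $|w|=n$ this follows from (7). For $|w|<n$, write $z=z(w)$ and consider a child $wa$.

- If $M(wa)<z$, then $F(w)=\varphi(z)\ge T_z(M(wa))$.
- If $M(wa)\ge z$, then $z(wa)\le z\le M(wa)$. By induction and concavity, $\Psi(wa)\ge T_{z(wa)}(M(wa))\ge T_z(M(wa))$.

Since $T_z$ is affine and $M$ is a martingale, (8) gives the claim. Finally, $\Psi(\emptyset)\ge T_{z(\emptyset)}(p)\ge\varphi(p)$ by concavity.

*Upper bound.* Use the detector (6), and fix a causal kernel. Let $m_t=\min_{s\le t}M_s$, and consider the Azéma–Yor process $A_t=T_{m_t}(M_t)$ [7]. We have $A_t\le T_{m_{t-1}}(M_t)$. Indeed, equality holds if $M_t\ge m_{t-1}$, and otherwise $A_t=\varphi(M_t)$.

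By causality, $M_t$ is a martingale in the filtration generated by $(X_{1:t},Y_{1:t})$. So $A_t$ is a supermartingale in that filtration, with $A_0=\varphi(p)$.

Let $\tau$ be the first $t$ with $Y_t\ne X_t$, and let $\tau=n$ if there is none. If $Y=X$, then $\Pi=A_n$ by (7). If $Y\ne X$, the two strings share their first $\tau-1$ votes, and so
$$\Pi\le\varphi(m_{\tau-1})\le\varphi(m_\tau)+\lambda(m_{\tau-1}-m_\tau)\le A_\tau+\lambda(M_{\tau-1}-M_\tau)_+.$$
Optional stopping gives $\mathbb E\Pi\le\varphi(p)+\lambda J$. ∎

We now prove Theorem 5.1.

*Proof:* For a fixed kernel, the minimum in Definition 5.1 is a feasible linear program. Dualizing its false-alarm constraint and exchanging two suprema gives
$$V(\gamma)=\sup_{\lambda\ge0}\,[U(\lambda)-\lambda\gamma],\qquad\text{and hence}\qquad\gamma_C=\sup_{\lambda>0}\frac{U(\lambda)-p}{\lambda}.$$
The detectors $f\equiv1$ and $f=1-\mathbf 1_{\mathcal W}$ show that $U(\lambda)\le\min\{1,\lambda p\}$. This gives $\gamma_C\le p(1-p)$. It also shows that the values $\lambda<1$ contribute at most $(p-\gamma)_+\le V_p(\gamma)$ to the first supremum, and at most $0$ to the second. The remaining bounds follow from Theorem 5.2 and $V\ge0$. ∎

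*Corollary 5.3:* In the setting of Section IV, $g(p)\le\gamma_C\le g(p)+Cn^{-1/6}$. Moreover, $\gamma_C/g(p)\to1$ as $n\to\infty$, uniformly over all $P_{\mathsf X}$ with $\min_iP_{\mathsf X}(i)\ge\epsilon$.

*Proof:* The representation (5) holds for every prefix. So when $s$ votes remain, each value of $\Delta(X)$ has conditional probability at most $\max_k\mathbb P(S_s=k)\le C/\sqrt{s+1}$.

Replacing one vote changes $\Delta$ by at most $2$. Hence $|M_t-M_{t-1}|\le C/\sqrt s$ for $t\le n-s$. The last $s$ increments of $M_t$ vanish unless $|\Delta(X)|\le2s$, an event of probability at most $Cs/\sqrt n$. Taking $s=\lceil n^{1/3}\rceil$ gives $J\le Cn^{-1/6}$.

This proves the first claim. It also proves the second when $p$ stays in a compact subset of $(0,1)$. Near the endpoints we use $g(p)\le\gamma_C\le p(1-p)$. The ratio $g(p)/(p(1-p))$ tends to $1$ there, as is seen by choosing $\lambda=p^{-1/2}$ when $p\to0$ and $\lambda=1+\beta^{-1/2}$ when $p\to1$. ∎

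The equilibrium detector of [1] treats all winning records alike. The detector (6) looks at the lowest point reached by the winner's live probability, and annuls deeper comebacks more often. The limiting threshold $g(p)$ depends on the election only through $p$. For two equally popular candidates it is $g(1/2)\approx0.129$, attained near $\lambda=2.42$.

## VI. Conclusion

We studied the EVM manipulation game when each vote must be recorded before the next is seen. The deterrence threshold changes from $p(1-p)$ to $\rho(1-p)$, where $\rho$ is the thickness of the winning set. For i.i.d. plurality elections with vote probabilities bounded away from zero, this multiplies the threshold by a factor of order $\delta+n^{-1/2}$. Against a committed adversary, the threshold in these elections is asymptotic to $g(p)$.

These results rest on the false-alarm convention of [1], and on a detector that knows the law of the ordered votes. We have not determined the sharp constant in Theorem 4.1, nor treated an adversary with several types.
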